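# When target labels can be dropped: causal order and minimax domain adaptation under sparse connectivity shifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the sparse connectivity shift model of Ha and Chen, the source and target domains follow anticausal linear structural causal models whose connectivity matrices differ in $r$ of their $d$ columns. With $n$ target labels, the best known excess risk is of order $r\log d/n$. A lower bound of order $r/n$ holds for any number $N$ of unlabeled target samples, but its construction uses self-loops. We ask how many labels are needed when the causal graphs are acyclic, and we find three regimes in the Gaussian model. If the graphs share a known causal order, no target labels are needed and the minimax rate is $r\log(ed/r)/N$, even when $N\ll d$. A convex program attains this rate up to logarithmic factors, also for sub-Gaussian data. If the order is shared but unknown, labels are necessary, but their cost stops growing with the dimension: it is $r\log\min\{n,d\}/n$ for $2\le r\le\sqrt{\min\{n,d\}}$. If edges may reverse, the rate is $r\log(ed/r)/n$ however many unlabeled samples are available. This also closes the logarithmic gap in the original model.

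## 1 Introduction

A predictor trained in a source domain often loses accuracy in a target domain. Target covariates are usually cheap to collect, while target labels require an expert or a reference measurement. Unsupervised domain adaptation (UDA) repairs the predictor from target covariates alone. Semi-supervised domain adaptation (SSDA) also uses a few target labels. Which of the two is needed depends on how the domains differ.

Ha and Chen [7] describe such differences as interventions in an anticausal linear structural causal model (SCM). Under their *sparse connectivity (SC) shift*, the outgoing edges of $r$ unknown covariates change, so the optimal regression vector changes in at most $r$ coordinates. Fine-tuning on $n$ target labels then achieves excess risk of order $r\log d/n$. They also prove a lower bound of order $r/n$ that allows any amount of unlabeled data. In the worst case, unlabeled data can therefore save at most a logarithm.

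The hard instances behind that lower bound flip the signs of covariates through self-loops of weight $2$. Most causal models, including those simulated in [7], are acyclic. This raises three questions. Does an SC shift between acyclic graphs require target labels at all? Can unlabeled samples replace labels when there are too few of them to estimate the target covariance? What is the price of not knowing the causal order?

### 1.1 Our contributions

We make three contributions. First, when the causal order is known, we show that an unlabeled target sample is worth as much as a labeled one for learning the shift. We give a minimax-optimal UDA estimator, and a polynomial-time estimator that makes nested predictions behave like a martingale in the target domain. Second, when the order is shared but unknown, we prove that the roughly $d^r$ candidate predictors have a covering number that is bounded independently of $d$. This gives a dimension-free label cost with a factor $\log n$, which we show to be necessary. Third, when the order may change, we prove that the full sparse regression rate is unavoidable. All our lower bounds use acyclic graphs with mutually independent noise variables.

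### 1.2 Related work

*Sparse transfer learning.* Bastani [1] and Li, Cai and Li [10] estimate a sparse difference between regression vectors from target labels. Our upper bound for unrestricted graphs is routine in that literature. Its lower bounds do not cover SC shifts, where the change in the regression vector is tied to the change in the covariate law. The closest results to ours are Theorems 4.3 and 4.4 of [7].

*Causal domain adaptation.* The principle that unlabeled data are informative in anticausal problems appears in [14], and Chen and Bühlmann [3] analyze it under shifts of the noise. Javidian [8] adapts without labels when the graph and the shifted mechanism are known. Kostin et al. [9] quantify the value of causal knowledge when target labels are used to aggregate candidate invariant predictors. We compete with the target oracle, and neither the graphs nor the shifted columns are known.

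*Alignment and difference graphs.* Covariance alignment [15] and triangular Knothe–Rosenblatt transport [18] are established UDA methods. Population identification under a known order is just uniqueness of the Cholesky factorization. What is new in that case is the rate for $N\ll d$. Direct estimation of the difference between two graphs with a shared order is studied in [19, 5, 12] under faithfulness-type conditions. We impose no such condition, and on the order of $rd$ edges may change.

*Techniques.* We borrow the comparison rule of Goldenshluger and Lepski [6], the Dantzig selector [2] and the idea of imposing its constraint at many scales [4]. Selecting among several UDA starts with target labels follows the MASFT algorithm of [7].

## 2 Preliminaries and background

### 2.1 SSDA problem setup

Superscripts $(1)$ and $(0)$ denote the source and the target. We observe $m$ labeled source samples, $n\ge0$ labeled target samples and $N$ unlabeled target samples, all independent. Throughout, $n\le\min\{m,N\}$, $d\ge2$ and $1\le r\le d$.

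**Assumption 1 (SC shift [7]).** For $e\in\{0,1\}$,
$$X^{(e)}=B^{(e)}X^{(e)}+bY^{(e)}+\epsilon^{(e)}\in\mathbb R^d,$$
where $\mathbf I-B^{(e)}$ is invertible and $\epsilon^{(e)}$ is independent of $Y^{(e)}$. The pair $(Y^{(e)},\epsilon^{(e)})$ has the same centered law in both domains. The matrix $B^{(0)}-B^{(1)}$ vanishes outside an unknown set $S$ of at most $r$ columns.

**Assumption 2 (Regularity).** In each domain, $(X^{(e)},Y^{(e)})$ is Gaussian, and the eigenvalues of its covariance lie in $[1/\kappa,\kappa]$.

We fix $\kappa\ge\kappa_0$, where $\kappa_0$ is a sufficiently large universal constant. The positive constants $c,C$, and those implicit in $\asymp$, depend only on $\kappa$. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|v\|_A^2=v^\top Av$.

Let $\Sigma$ and $\Gamma$ be the source and target covariances of $X$. Put $\gamma=\mathbb E[X^{(1)}Y^{(1)}]$ and $\beta=\Sigma^{-1}\gamma$, and let $\beta^\star$ be the population least-squares vector in the target. The target excess risk of $x\in\mathbb R^d$ is
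$$\delta\mathcal R(x)=\|x-\beta^\star\|_\Gamma^2\asymp\|x-\beta^\star\|^2.$$
The empirical versions $\widehat\Sigma,\widehat\gamma,\widehat\beta$ use the source sample, and $\widehat\Gamma$ uses the unlabeled target sample.

### 2.2 The shift as a linear map

Let $M=(\mathbf I-B^{(1)})^{-1}(\mathbf I-B^{(0)})$. Then $D=M-\mathbf I$ vanishes outside the columns in $S$, and $(MX^{(0)},Y^{(0)})$ has the source law. Consequently,
$$\Sigma=M\Gamma M^\top,\qquad \gamma=M\Gamma\beta^\star,\qquad \beta^\star=M^\top\beta=\beta+D^\top\beta.\tag{1}$$
In particular, $\beta^\star-\beta$ is supported on $S$. By Assumption 2, the norms of $M$, $M^{-1}$, $\gamma$, $\beta$ and $\beta^\star$ are at most $\kappa$. The matrix $\Sigma-\Gamma=D\Gamma M^\top+\Gamma D^\top$ has rank at most $2r$, so
$$\|\Sigma-\Gamma\|_F^2\le2r\kappa^2.\tag{2}$$

## 3 Minimax framework and the role of the causal order

### 3.1 Four classes of SC shifts

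A matrix *respects* an order of the covariates if it is strictly lower triangular in that order. Within Assumptions 1 and 2 we consider four nested classes.

- $\mathfrak P_{\rm known}$: both $B^{(0)}$ and $B^{(1)}$ respect the order $1,\dots,d$.
- $\mathfrak P_{\rm shared}$: both respect a common, unknown order.
- $\mathfrak P_{\rm dag}$: each respects some order.
- $\mathfrak P_{\rm all}$: the graphs are unrestricted, as in [7].

The minimax excess risk is $\mathfrak M(\mathfrak P)=\inf_{\widetilde\beta}\sup_{\mathfrak P}\mathbb E\,\delta\mathcal R(\widetilde\beta)$, where $\widetilde\beta$ may use all three samples.

### 3.2 Illustrative example and Cholesky starts

*Example (A correlation that changes sign).* Let $d=2$. Suppose the covariates have unit variances, with correlation $\rho$ in the source and $-\rho$ in the target. The order $(1,2)$ forces $M=\mathbf I+2\rho e_2e_1^\top$, so $\beta^\star=\beta+2\rho\beta_2e_1$. The order $(2,1)$ gives $\beta^\star=\beta+2\rho\beta_1e_2$. Unlabeled data determine one predictor for each order, and labels are needed only to choose between them.

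To generalize this, let $\mathsf L(A)$ be the lower triangular Cholesky factor of $A$, and define
$$\Phi(P,Q,x,y)=Q^{-\top}(P^{-1}x-Q^{-1}y).$$

- *Cholesky start:* for an ordered tuple $T$ of distinct indices, $\phi(T)$ agrees with $\beta$ outside $T$, and
$$\phi(T)_T=\beta_T+\Phi\big(\mathsf L(\Sigma_{TT}),\mathsf L(\Gamma_{TT}),\gamma_T,(\Gamma\beta)_T\big).\tag{3}$$
Its finite-sample version $\widehat\phi(T)$ substitutes $\widehat\Sigma,\widehat\Gamma,\widehat\gamma,\widehat\beta$.

These starts use no target labels and never invert the full matrix $\widehat\Gamma$.

**Proposition 3.1.** *Suppose both connectivity matrices respect a common order. If $T\supseteq S$ is listed in that order, then $\phi(T)=\beta^\star$.*

Appendix B.1 contains the short proof.

## 4 New methods and excess risk guarantees under SC shifts

Table 1 collects the results of this section.

| Class | Method | Target part of the minimax rate | Range |
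|---|---|---|---|
| $\mathfrak P_{\rm known}$ | Chol-Select | $\dfrac{r\log(ed/r)}{N}$ | $r\ge1$ |
| $\mathfrak P_{\rm shared}$ | FT-Chol | $\dfrac{r\log d}{N}+\dfrac{r\log\min\{n,d\}}{n}$ | $2\le r\le\sqrt{\min\{n,d\}}$ |
| $\mathfrak P_{\rm dag}$, $\mathfrak P_{\rm all}$ | FT-Subset | $\dfrac{r\log(ed/r)}{n}$ | $r\ge3$ |

*Table 1. Minimax rates for $r\le d/8$. The full rate adds the source term $d/m$ and is capped at a constant.*

### 4.1 SC shifts with a known causal order

The order is known when covariates are recorded in time or along a physical pipeline. The connectivity matrices in Simulation 2 of [7] also respect the index order. In this subsection, sets are listed in increasing order.

#### 4.1.1 Selecting a start without labels

By Proposition 3.1, a start that contains $S$ does not move when it is enlarged. This stability can take the place of a validation loss.

- *Chol-Select:* return $\widehat\beta_{\rm CS}=\widehat\phi(\widehat T)$, where
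$$\widehat T\in\arg\min_{|T|\le r}\ \max_{|U|\le r}\|\widehat\phi(T)-\widehat\phi(T\cup U)\|.$$

For all bounds in expectation, the estimator is projected onto the ball of radius $\kappa$. It is set to zero if it is undefined.

**Theorem 4.1 (Chol-Select excess risk upper bound).** *Uniformly over $\mathfrak P_{\rm known}$,*
$$\mathbb E\,\delta\mathcal R(\widehat\beta_{\rm CS})\le C\Big(\frac dm+\frac{r\log(ed/r)}{N}\Big).$$

See Appendix B.2 for the proof. The shift can have on the order of $rd$ free parameters, yet $N\gg r\log d$ unlabeled samples suffice to adapt to it.

#### 4.1.2 Martingale fine-tuning

Chol-Select searches over subsets. For a convex alternative, consider the best linear predictions of $Y$ from the first $k$ covariates, for $k=0,\dots,d$. They form a martingale in the wide sense: any increment after step $k$ is uncorrelated with the first $k$ covariates. This property can be checked in the target domain without labels.

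Let $\widehat\beta^{[k]}$ be the source least-squares fit on the first $k$ covariates, padded with zeros, and let $\widehat\beta^{[0]}=0$. Split $[d]$ recursively into halves, down to singletons, to obtain a binary tree $\mathcal I$ of intervals. For $I=\{a+1,\dots,a'\}$, define
$$I^-=[a],\qquad \Delta_I=\widehat\beta^{[a']}-\widehat\beta^{[a]},\qquad \nu_I=\|\Delta_I\|_{\widehat\Sigma}.$$
Set $\omega_{[d]}=1$, and $\omega_I=\nu_{\mathrm{parent}(I)}$ for the other intervals.

- *Martingale fine-tuning (MFT):* the variables are $x_1,\dots,x_d\in\mathbb R^d$, with $x_k$ supported on $[k-1]$. Writing $x_I=\sum_{k\in I}x_k$, solve
$$\min\sum_{I\in\mathcal I}\omega_I\|x_I\|_1\quad\text{s.t.}\quad\big(\widehat\Gamma(\Delta_I+x_I)\big)_{I^-}\in\nu_I(\lambda\mathbb B_\infty+\mu\mathbb B_2)\ \text{ for all }I\in\mathcal I.\tag{4}$$
Here $\mathbb B_\infty$ and $\mathbb B_2$ are unit balls. Return $\widehat\beta_{\rm MFT}=\widehat\beta+x_{[d]}$.

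This is a second-order cone program with $O(d^2)$ variables, and it does not use $r$.

**Theorem 4.2 (MFT excess risk upper bound).** *Consider $\mathfrak P_{\rm known}$ with Gaussianity weakened to $\|(X^{(e)},Y^{(e)})\|_{\psi_2}\le\kappa$. For $\delta\in(0,1/2)$ and a sufficiently large $C_0=C_0(\kappa)$, set*
$$\lambda=C_0\sqrt{\frac{\log(d/\delta)}{N}},\qquad\mu=C_0\sqrt{\frac{d+\log(1/\delta)}{m}}.$$
*Suppose $(r\lambda^2+\mu^2)\log^2d\le c$. With probability at least $1-\delta$, program (4) is feasible and every solution satisfies*
$$\delta\mathcal R(\widehat\beta_{\rm MFT})\le C\log^2d\,\Big(\frac{d+\log(1/\delta)}{m}+\frac{r\log(d/\delta)}{N}\Big).$$

Appendix B.3 gives the proof. The next result shows that Chol-Select is optimal, so MFT loses only logarithmic factors.

**Theorem 4.3 (Minimax lower bound, known order).** *If $r\le d/8$, then*
$$\mathfrak M(\mathfrak P_{\rm known})\ge c\min\Big\{1,\ \frac dm+\frac{r\log(ed/r)}{N}\Big\}.$$
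*The term in $N$ persists if the source law is known and all target samples are labeled.*

This is proved in Appendix C.1.

### 4.2 SC shifts with a shared but unknown causal order

Without the order, any of the roughly $d^r$ ordered tuples could be the right one. Selecting among that many starts would normally cost $r\log d/n$. However, most of the starts nearly coincide.

**Proposition 4.4 (Dimension-free covering).** *For every integer $q\ge1$, the set $\{\phi(T):|T|\le r\}$ is covered by $(2rq)^{2r}$ Euclidean balls of radius $Cr/q$.*

A covariate in $T$ affects $\phi(T)$ appreciably only if a chain of correlations inside $T$ links it to a covariate whose covariances have changed. Bounded eigenvalues limit the number of such chains. Appendix B.4 makes this precise. The proposition suggests thinning the starts before any labels are spent.

- *FT-Chol:* from $\{\widehat\phi(T):|T|\le r\}$, choose a subset $\mathcal B$ of at most $(2rn)^{2r}$ points with the smallest covering radius. Return the element $\widehat\beta_{\rm FC}\in\mathcal B$ with the least squared error on the labeled target sample.

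**Theorem 4.5 (FT-Chol excess risk upper bound).** *If $n\ge r$, then uniformly over $\mathfrak P_{\rm shared}$,*
$$\mathbb E\,\delta\mathcal R(\widehat\beta_{\rm FC})\le C\Big(\frac{d+r\log d}{m}+\frac{r\log d}{N}+\frac{r\log(e\min\{n,d\})}{n}\Big).$$

See Appendix B.5. Given enough source and unlabeled data, $O\big(\frac r\varepsilon\log\frac{er}\varepsilon\big)$ labels achieve excess risk $\varepsilon$ in every dimension. The factor $\log n$ is not an artifact of the covering argument.

**Theorem 4.6 (Minimax lower bound, shared order).** *Let $2\le r\le d/8$. Even if the source law and the target covariate law are known,*
$$\mathfrak M(\mathfrak P_{\rm shared})\ge c\,\frac rn\log\frac{e\min\{n,d\}}{r}\quad\text{for }n\ge r,$$
*and $\mathfrak M(\mathfrak P_{\rm shared})\ge c$ for $0\le n\le r$.*

The construction in Appendix C.2 uses a hub whose correlations change sign. Unlabeled data cannot reveal which covariates precede the hub. Theorems 4.3, 4.5 and 4.6 together give the second row of Table 1.

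### 4.3 SC shifts that may reverse edges

When the two graphs need not share an order, we discard the unlabeled data.

- *FT-Subset:* minimize the squared error on the labeled target sample over $\{\widehat\beta+x:\|x\|_0\le r\}$.

**Theorem 4.7 (Minimax rate, changing order).** *If $3\le r\le d/8$ and $n\ge1$, then*
$$\mathfrak M(\mathfrak P_{\rm dag})\asymp\mathfrak M(\mathfrak P_{\rm all})\asymp\min\Big\{1,\ \frac dm+\frac{r\log(ed/r)}{n}\Big\},$$
*and FT-Subset attains this rate. The term in $n$ persists if the source law and the target covariate law are known.*

The two directions are proved in Appendices B.6 and C.3. The logarithm in the label cost of [7] is thus necessary, and feedback is not needed to force it. The theorem also identifies $d/m$ as the optimal source term. The bound in [7] has $\max\{d/\sqrt{nm},\,d^2/(nm)\}\log d$ in its place.

## 5 Discussion

Under SC shifts, the intervention dimension alone does not determine the label cost. Labels pay for uncertainty about the causal order. The cost is zero when the order is known, dimension-free when it is only known to be stable, and that of sparse regression otherwise.

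Several points remain open. When $r$ is close to $n$, our shared-order bounds differ by the gap between $\log n$ and $\log(en/r)$. The exactly optimal estimators use exhaustive search and Gaussianity. We do not know whether a polynomial-time method can remove the factor $\log^2d$ in Theorem 4.2 or attain Theorem 4.5. Finally, the label-free guarantees rely on the invariance of the noise law, and we have not evaluated the methods on data.

## Appendix A Preliminaries and technical lemmas

We use two standard facts about the sample covariance $\widehat A$ of $N$ independent centered vectors in $\mathbb R^k$ with a common law, covariance $A$ and sub-Gaussian norm at most $C$.

**(F1)** [17, Section 4.7]. If $t\ge1$ and $N\ge k+t$, then $\|\widehat A-A\|\le C\sqrt{(k+t)/N}$ with probability at least $1-2e^{-t}$.

**(F2)** [11, Lemma 1 of the supplement, without corruption]. If $A\succeq\mathbf I/\kappa$, $k\ge2$ and $N\ge C\log k$, then with probability at least $1-Ce^{-cN}$,
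$$\|v\|\le C\|v\|_{\widehat A}+C\sqrt{\log k/N}\,\|v\|_1\quad\text{for all }v.$$

The identity $P^{-1}-\widetilde P^{-1}=P^{-1}(\widetilde P-P)\widetilde P^{-1}$ shows that $\Phi$ is Lipschitz on any set where $P^{-1},Q^{-1},x,y$ are bounded.

*From tails to expectations.* Suppose the squared error of an estimator is at most $C(a+a't)$ with probability at least $1-Ce^{-t}$, whenever $t\ge1$ and $a+a't\le c$. After projection, the squared error is at most $4\kappa^2$, so the bound extends to all $t\ge1$. Integration gives expected squared error at most $C(a+a')$. We use this step without further comment.

**Lemma A.1.** *Let $A,A'$ be symmetric $k\times k$ matrices with spectra in $[1/\kappa,\kappa]$.*

*(a) $\|\mathsf L(A)-\mathsf L(A')\|_F\le\kappa^{3/2}\|A-A'\|_F$.*

*(b) If $\widehat A$ is computed from $N$ samples of $\mathcal N(0,A)$ and $k\le u\le N$, then $\|\mathsf L(\widehat A)-\mathsf L(A)\|\le C\sqrt{u/N}$ with probability at least $1-Ce^{-u}$.*

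*Proof.* (a) Differentiate $A=LL^\top$ along the segment from $A$ to $A'$. The lower triangular matrix $E=L^{-1}\dot L$ satisfies $E+E^\top=L^{-1}\dot AL^{-\top}$. Hence $\|E\|_F\le\kappa\|\dot A\|_F$ and $\|\dot L\|_F\le\kappa^{3/2}\|\dot A\|_F$.

(b) Bartlett's decomposition [13, Theorem 3.2.14] gives $\mathsf L(\widehat A)=\mathsf L(A)G/\sqrt N$. Here $G$ is lower triangular with independent entries, standard normal below the diagonal, and $G_{ii}^2\sim\chi^2_{N-i+1}$. With probability at least $1-Ce^{-u}$, the off-diagonal part has norm at most $C\sqrt u$, and $\max_i|G_{ii}-\sqrt N|\le C\sqrt u$ [17, Theorems 4.4.5 and 3.1.1]. ∎

**Lemma A.2.** *Let $\mathcal T$ be a family of tuples of length at most $k$. Let $t\ge1$ and $u=k+\log|\mathcal T|+t$. If $(d+u)/m+u/N\le c$, then with probability at least $1-Ce^{-t}$,*
$$\max_{T\in\mathcal T}\|\widehat\phi(T)-\phi(T)\|^2\le C\Big(\frac{d+u}{m}+\frac uN\Big).$$

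*Proof.* Fact (F1) for $(X^{(1)},Y^{(1)})$ gives
$$\|\widehat\Sigma-\Sigma\|+\|\widehat\gamma-\gamma\|+\|\widehat\beta-\beta\|\le C\sqrt{(d+t)/m}.\tag{5}$$
Fix $T$. Lemma A.1(b) bounds the errors of the two Cholesky factors by $C\sqrt{u/m}$ and $C\sqrt{u/N}$. Conditionally on the source sample, (F1) for the vector $(X^{(0)}_T,\widehat\beta^\top X^{(0)})$ gives $\|((\widehat\Gamma-\Gamma)\widehat\beta)_T\|\le C\sqrt{u/N}$. These three bounds fail with probability at most $Ce^{-u}$. A union bound over $\mathcal T$ and the Lipschitz property of $\Phi$ finish the proof. ∎

**Lemma A.3.** *Let $\mathcal B$ be a union of $L$ affine subspaces of dimension at most $k$, independent of the labeled target sample. Let $\widehat x$ be a least-squares fit over $\mathcal B$ on that sample. If $t\ge1$ and $u=k+\log L+t\le cn$, then with probability at least $1-Ce^{-t}$,*
$$\|\widehat x-\beta^\star\|^2\le C\big(\operatorname{dist}(\beta^\star,\mathcal B)^2+u/n\big).$$

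*Proof.* Write the sample as $\mathbf Y=\mathbf X\beta^\star+\xi$, with Gaussian $\xi$ independent of $\mathbf X$. The set $\mathcal B-\beta^\star$ lies in $L$ linear subspaces $V$ of dimension at most $k+1$. On each $V$, apply (F1) and a chi-squared tail bound for the projection of $\xi$ onto $\mathbf XV$. With the stated probability, every $h\in\mathcal B-\beta^\star$ satisfies
$$\frac{\|h\|^2}{2\kappa}\le\frac{\|\mathbf Xh\|^2}{n}\le2\kappa\|h\|^2,\qquad\frac{|\xi^\top\mathbf Xh|}{n}\le C\sqrt{\frac un}\,\|h\|.$$
Let $h=\widehat x-\beta^\star$, and let $h_0$ be a shortest element of $\mathcal B-\beta^\star$. Optimality gives $\|\mathbf Xh\|^2\le\|\mathbf Xh_0\|^2+2\xi^\top\mathbf X(h-h_0)$. Therefore $\|h\|^2\le C\|h_0\|^2+C\sqrt{u/n}\,(\|h\|+\|h_0\|)$, which implies the claim. ∎

## Appendix B Proofs of the risk upper bounds

### B.1 Proof of Proposition 3.1

Since $T\supseteq S$, we have $M_{T,T^c}=0$. Equation (1) then gives $\Sigma_{TT}=M_{TT}\Gamma_{TT}M_{TT}^\top$ and $\gamma_T=M_{TT}(\Gamma\beta^\star)_T$. The matrix $M_{TT}$ is unit lower triangular, so $\mathsf L(\Sigma_{TT})=M_{TT}\mathsf L(\Gamma_{TT})$. Substituting into (3),
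$$\phi(T)_T-\beta_T=\Gamma_{TT}^{-1}\big(\Gamma(\beta^\star-\beta)\big)_T=(\beta^\star-\beta)_T,$$
because $\beta^\star-\beta$ is supported on $T$. ∎

### B.2 Proof of Theorem 4.1

Let $\mathcal T$ consist of all unions of two sets of size at most $r$, so that $|\mathcal T|\le(ed/r)^{2r}$. Put $\eta=\max_{T\in\mathcal T}\|\widehat\phi(T)-\phi(T)\|$. By Proposition 3.1, $\phi(S\cup U)=\beta^\star$ for every $U$. The selection criterion is therefore at most $2\eta$ at $S$, and hence also at $\widehat T$. Thus
$$\|\widehat\phi(\widehat T)-\beta^\star\|\le\|\widehat\phi(\widehat T)-\widehat\phi(\widehat T\cup S)\|+\|\widehat\phi(\widehat T\cup S)-\beta^\star\|\le3\eta.$$
Apply Lemma A.2 and use $r\log(ed/r)\le d$. ∎

### B.3 Proof of Theorem 4.2

Let $K\le2+\log_2d$ be the number of levels of the tree, and put $\zeta=\sqrt r\lambda+\mu$. By assumption, $K\zeta$ is small. The following three events hold together with probability at least $1-\delta$.

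1. Bound (5) holds with $t=\log(6/\delta)$. In particular, $\widehat\Sigma\succeq\mathbf I/(2\kappa)$ and $\nu_{[d]}\le C$.
2. For all $I$, $\|(\widehat\Gamma-\Gamma)M^\top\Delta_I\|_\infty\le C\|\Delta_I\|\sqrt{\log(d/\delta)/N}$. To see this, condition on the source sample and apply (F1) to at most $2d^2$ pairs of linear forms.
3. The inequality in (F2) holds for $\widehat\Gamma$.

The constants in these events do not depend on $C_0$. The rest of the proof is deterministic.

**(a) Feasibility.** The normal equations give $(\widehat\Sigma\Delta_I)_{I^-}=0$. Increments over disjoint intervals are thus $\widehat\Sigma$-orthogonal, and $\nu_I^2$ is additive. In particular, $\sum\omega_I^2\le C$ over each level of the tree.

Set $x_k^\star=D^\top\Delta_{\{k\}}$. Since $D$ is strictly lower triangular, $x_k^\star$ is supported on $S\cap[k-1]$. Also $\Delta_I+x_I^\star=M^\top\Delta_I$. Using $\Gamma M^\top=M^{-1}\Sigma$,
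$$\widehat\Gamma M^\top\Delta_I=(\widehat\Gamma-\Gamma)M^\top\Delta_I+M^{-1}(\Sigma-\widehat\Sigma)\Delta_I+M^{-1}\widehat\Sigma\Delta_I.$$
The last term vanishes on $I^-$, because $M^{-1}$ is lower triangular. We have $\|\Delta_I\|\le\sqrt{2\kappa}\,\nu_I$. For large $C_0$, the first two terms therefore lie in $\nu_I\lambda\mathbb B_\infty$ and $\nu_I\mu\mathbb B_2$. Hence $x^\star$ is feasible.

**(b) Cone condition.** Let $x$ solve (4), and set
$$h_I=x_I-x_I^\star,\qquad Q_1=\sum_I\omega_I\|h_I\|_1,\qquad Q_2=\sum_I\omega_I\|h_I\|.$$
Every $x_I^\star$ is supported on $S$. Optimality therefore gives $\sum_I\omega_I\|(h_I)_{S^c}\|_1\le\sum_I\omega_I\|(h_I)_S\|_1$, so
$$Q_1\le2\sqrt r\,Q_2.\tag{6}$$

**(c) Recursion along the tree.** Put $\psi(v)=\lambda\|v\|_1+\mu\|v\|$. Both $x$ and $x^\star$ are feasible, so
$$|v^\top\widehat\Gamma h_I|\le2\nu_I\psi(v)\quad\text{whenever }v\text{ is supported on }I^-.\tag{7}$$
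If $I$ is a leaf, then $h_I$ is supported on $I^-$, and (7) gives $\|h_I\|_{\widehat\Gamma}^2\le2\omega_I\psi(h_I)$.

Now let $J$ have left child $I$ and right child $I'$. Then $h_I$ is supported on $(I')^-$, and $\nu_{I'}\le\nu_J=\omega_I$. Applying (7) to the cross term,
$$\|h_J\|_{\widehat\Gamma}^2\le\|h_I\|_{\widehat\Gamma}^2+\|h_{I'}\|_{\widehat\Gamma}^2+4\omega_I\psi(h_I).$$
Unrolling the recursion gives $\|h_J\|_{\widehat\Gamma}^2\le6\sum_{I\subseteq J}\omega_I\psi(h_I)$. The intervals in any one level $\mathcal L$ are disjoint, so (6) yields
$$\sum_{J\in\mathcal L}\|h_J\|_{\widehat\Gamma}^2\le6(\lambda Q_1+\mu Q_2)\le12\zeta Q_2.\tag{8}$$

**(d) Conclusion.** Apply (F2) to each $h_I$, and then Cauchy–Schwarz within each level. By (6) and (8),
$$Q_2\le C\sum_I\omega_I\|h_I\|_{\widehat\Gamma}+C\lambda Q_1\le CK\sqrt{\zeta Q_2}+C\zeta Q_2.$$
Since $\zeta$ is small, $Q_2\le CK^2\zeta$. At the root, (F2), (6) and (8) now give
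$$\|h_{[d]}\|\le C\sqrt{\zeta Q_2}+C\zeta Q_2\le CK\zeta.$$
Finally, $\widehat\beta_{\rm MFT}-\beta^\star=h_{[d]}+M^\top(\widehat\beta-\beta)$, and the last term has norm at most $C\mu$. ∎

### B.4 Proof of Proposition 4.4

Put $\tau=\kappa/q$ and $H=\{j:\|(\Sigma-\Gamma)e_j\|>\tau\}$. By (2), $|H|\le2rq^2$. Join distinct indices $j,k$ by an edge when $|\Sigma_{jk}|>\tau$. Each row of $\Sigma$ has norm at most $\kappa$, so this graph has maximum degree at most $q^2$.

Given $T$, let $T_0$ be the subtuple of indices that can be reached from $T\cap H$ by a path inside $T$. Let $J=T\setminus T_0$.

**(a) Counting.** The set underlying $T_0$ can be listed so that each element lies in $H$ or is adjacent to an earlier element. Allowing blanks, each of the $r$ positions has at most $2rq^2+rq^2+1\le4rq^2$ choices. Each set has at most $r^r$ orderings. Hence at most $(2rq)^{2r}$ tuples $T_0$ occur.

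**(b) Approximation.** No edge joins $T_0$ to $J$, and $J\cap H=\emptyset$. Thus
$$\|\Sigma_{T_0J}\|_F\le r\tau,\qquad\|(\Sigma-\Gamma)_{[d],J}\|_F\le\sqrt r\,\tau.$$
Define the block diagonal matrices $\widetilde\Sigma=\Sigma_{T_0T_0}\oplus\Sigma_{JJ}$ and $\widetilde\Gamma=\Gamma_{T_0T_0}\oplus\Sigma_{JJ}$, and the vector $\widetilde y=((\Gamma\beta)_{T_0},\gamma_J)$. Index all three in the order of $T$. Both matrices have spectra in $[1/\kappa,\kappa]$. Since $\gamma=\Sigma\beta$,
$$\|\widetilde\Sigma-\Sigma_{TT}\|_F+\|\widetilde\Gamma-\Gamma_{TT}\|_F+\|\widetilde y-(\Gamma\beta)_T\|\le Cr\tau.$$
By uniqueness, the Cholesky factor of a block diagonal matrix splits into the same blocks, even when they are interleaved. So $\Phi(\mathsf L(\widetilde\Sigma),\mathsf L(\widetilde\Gamma),\gamma_T,\widetilde y)$ equals $\phi(T_0)-\beta$ on $T_0$ and vanishes on $J$. Lemma A.1(a) and the Lipschitz property of $\Phi$ give $\|\phi(T)-\phi(T_0)\|\le Cr\tau$. ∎

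### B.5 Proof of Theorem 4.5

There are at most $(d+1)^r$ tuples of length at most $r$. Let $\eta=\max_T\|\widehat\phi(T)-\phi(T)\|$. By Proposition 4.4 with $q=n$, the estimated starts lie in $(2rn)^{2r}$ balls of radius $Cr/n+\eta$. Picking one start from each nonempty ball shows that $\mathcal B$ has covering radius at most $2(Cr/n+\eta)$. By Proposition 3.1, some estimated start is within $\eta$ of $\beta^\star$. Using $r\le n$, we obtain
$$\operatorname{dist}(\beta^\star,\mathcal B)^2\le C(\eta^2+r/n),\qquad\log|\mathcal B|\le Cr\log(e\min\{n,d\}).$$
Apply Lemma A.3 with $k=0$, and bound $\eta$ by Lemma A.2. ∎

### B.6 Proof of the upper bound in Theorem 4.7

The search set is a union of at most $(ed/r)^r$ affine subspaces of dimension $r$. By (1), it contains $\widehat\beta+\beta^\star-\beta$. Apply Lemma A.3 and (5). ∎

## Appendix C Proofs of the risk lower bounds

The constructions share three ingredients.

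*Testing bound* [16, Theorems 2.2 and 2.5]. Suppose $L\ge2$ instances have oracles at pairwise squared distance at least $\rho^2$. If the pairwise Kullback–Leibler (KL) divergences of the data are at most $(\log L)/16$, then the minimax excess risk is at least $c\rho^2$.

*Packing.* Take $s$ disjoint blocks of $q\ge3$ indices. There is a family $\mathcal J(s,q)$ of sets, each with one index per block, such that
$$s/2\le|J\triangle J'|\le2s\quad(J\ne J'),\qquad\log|\mathcal J(s,q)|\ge(s\log q)/10.$$
Indeed, in a greedy choice each set excludes at most $2^sq^{s/4}$ of the $q^s$ candidates. We write $1_J$ for the indicator vector of $J$.

*Realization as an SCM.* Take a Gaussian source pair $(X,Y)$, an order, and an invertible $M$ such that $M-\mathbf I$ vanishes outside the columns in $S$. Regress each covariate on $Y$ and its predecessors. This defines $B^{(1)}$, $b$ and mutually independent noise variables. Set
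$$\mathbf I-B^{(0)}=(\mathbf I-B^{(1)})M.\tag{9}$$
Assumption 1 then holds, with target pair $(M^{-1}X,Y)$. If $M$ is unit lower triangular in the chosen order, then $B^{(0)}$ also respects that order.

Below, variables named $\xi$ are independent standard normals, and $c_0$ is a small universal constant. Each source pair is the image of a standard Gaussian vector under a matrix whose norm and inverse norm are universally bounded. The same bounds hold for each $M$. Hence Assumption 2 holds for a universal $\kappa_0$.

### C.1 Proof of Theorem 4.3

It suffices to prove the two terms separately.

**The source term.** Let $M=\mathbf I$, $X\sim\mathcal N(0,\mathbf I)$ and $Y=\tau1_J^\top X+\xi$. Here $s=\lfloor d/3\rfloor$, $J\in\mathcal J(s,3)$ and $\tau^2=c_0\min\{1/d,1/m\}$. The KL divergences are at most $(m+n)s\tau^2\le2c_0s$. The squared separation is at least $s\tau^2/2$. The testing bound gives $c\min\{1,d/m\}$.

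**The target term.** Let $X\sim\mathcal N(0,\mathbf I)$ and $Y=X_d+\xi$. Put $q=\lfloor(d-1)/r\rfloor$ and place $\mathcal J(r,q)$ in $[d-1]$. Set
$$M=\mathbf I+e_dv^\top,\qquad v=\tau1_J,\qquad\tau^2=c_0\min\{1/r,(\log q)/N\}.$$
This instance lies in $\mathfrak P_{\rm known}$, and $\beta^\star=e_d+v$.

The first $d-1$ target covariates are standard normal. Given them, $(X_d^{(0)},Y^{(0)})$ has mean $(-v^\top X^{(0)},0)$ and a covariance that does not depend on $v$. Even if all $n+N$ samples are labeled, the KL divergences are at most $CNr\tau^2$. The squared separation is at least $r\tau^2/2$. Since $\log q\asymp\log(ed/r)$, the testing bound completes the proof. ∎

### C.2 Proof of Theorem 4.6

Removing labels cannot reduce the minimax risk, so we may assume $n\ge r$.

**1. The fixed laws.** Put
$$s=r-1,\qquad\ell=\min\{n,d\}/r,\qquad q=\lfloor2+\sqrt\ell\rfloor,\qquad\tau^2=c_0(\log q)/n.$$
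Then $3\le q\le\min\{3\sqrt\ell,d/r\}$, so $sq<d$. Let $u=\tau1_{[sq]}\in\mathbb R^{d-1}$. It satisfies $\|u\|^2\le c_0q^2/\ell\le9c_0$.

The source covariates are $(X_1,Z)$ and the target covariates are $(X_1',Z')$. Here $Z,Z'\sim\mathcal N(0,\mathbf I_{d-1})$ and
$$X_1=u^\top Z+\xi_1,\qquad Y=X_1+\xi_0,\qquad X_1'=-u^\top Z'+\xi_1'.$$

**2. The shifts.** For $J\in\mathcal J(s,q)$, write $v=\tau1_J$ and $w=u-v$. Let
$$R=X_1'+v^\top Z'=-w^\top Z'+\xi_1',\qquad\sigma^2=\operatorname{Var}R=1+\|w\|^2.$$
Define the linear map
$$M_J(X_1',Z')=\big(X_1'+2v^\top Z',\ \widetilde Z\big),\qquad\widetilde Z=Z'+2wR/\sigma^2.$$
Since $w_J=0$, this map is unit lower triangular in the order that lists $J$, then the hub $X_1$, then the rest. It differs from the identity only in the $r$ columns of $J$ and the hub.

We check that $M_J$ sends the target covariate law to the source covariate law. Write $Z'=-wR/\sigma^2+Z^\perp$, where $Z^\perp$ is independent of $R$. Then $\widetilde Z=wR/\sigma^2+Z^\perp$, so $(R,\widetilde Z)$ has the law of $(-R,Z')$. Because $v^\top w=0$,
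$$M_J(X_1',Z')=(R+v^\top\widetilde Z,\ \widetilde Z)\overset{d}{=}(-R+v^\top Z',\ Z')=(u^\top Z'-\xi_1',\ Z').$$
Thus (9) yields instances of $\mathfrak P_{\rm shared}$ with a common source law and a common target covariate law.

**3. Separation and KL divergence.** By (1), $\beta_J^\star=(1,2\tau1_J)$, so the squared separation is at least $2s\tau^2$. Only the labels distinguish the instances, and the residual variance is $1$. The KL divergences are therefore at most $4ns\tau^2=4c_0s\log q$. Since $\log q\asymp\log(e\ell)$, the testing bound completes the proof. ∎

### C.3 Proof of the lower bound in Theorem 4.7

The source term follows from Theorem 4.3. For the label term, we construct many covariates that are independent of two hubs, but become dependent on them after conditioning on a suitable set of predecessors.

**1. The source law.** Let $s=r-2$, and let $p\ge4$ be the largest power of two with $2rp\le d$. Let $h_0,\dots,h_{p-1}$ be an orthonormal Hadamard basis of $\mathbb R^p$, with $h_0$ constant and positive. Define $g,\alpha,\sigma>0$ by
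$$g^4=c_0\min\{1,(s\log p)/n\},\qquad\alpha=\frac{g^2}{1+2g^2},\qquad\sigma^2=1+g^2-\alpha.$$
Take independent $W_1,\dots,W_s\sim\mathcal N(0,\mathbf I_p)$, and put $\overline W=s^{-1/2}\sum_ih_0^\top W_i$. The covariates are the entries of the $W_i$, together with
$$X_1=\sqrt2g\overline W+\sigma\xi_1,\qquad X_2=\sqrt2g\overline W+\xi_2,\qquad Z_{ik}=\sqrt2g\,h_k^\top W_i+\xi_{ik}$$
for $i\in[s]$ and $k\in[p-1]$. Add independent standard normals to reach dimension $d$. Let $Y=\xi_1+\xi_0$, so that $\gamma=\sigma e_1$.

**2. The source SCM.** Fix $J=\{Z_{1k_1},\dots,Z_{sk_s}\}\in\mathcal J(s,p-1)$. Let $A$ collect, for every $i$, the half of the entries of $W_i$ on which $h_{k_i}$ is positive. Realize the source law in the order
$$A,\quad X_2,\quad J,\quad X_1,\quad\text{the rest}.$$
Put $\eta=(\mathbf I-B^{(1)})X$, $S=\{1,2\}\cup J$ and $V=A\cup S$. For $j\in V$, the label is independent of the covariates that precede $j$. So $\eta_j$ is the residual of $X_j$ on those covariates, and the coordinates of $\eta_V$ are uncorrelated.

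We now compute $\eta_1$ and $\eta_2$. Let $F$ and $G$ be the sums of the entries of the $W_i$ inside and outside $A$, each scaled to unit variance. Let $\overline Z=s^{-1/2}\sum_iZ_{ik_i}$. Then
$$X_1=g(F+G)+\sigma\xi_1,\qquad X_2=g(F+G)+\xi_2,\qquad\overline Z=g(F-G)+\overline\xi,$$
where $\overline\xi=s^{-1/2}\sum_i\xi_{ik_i}$. Given $X_A$, the contrasts among the $Z_{ik_i}$ are independent of $(G,\xi_1,\xi_2,\overline\xi)$. The predecessors of $X_1$ thus inform on $G$ only through $X_2-gF=gG+\xi_2$ and $gF-\overline Z=gG-\overline\xi$. Given these two observations, $gG$ has mean $\alpha(X_2-\overline Z)$ and variance $\alpha$. Hence
$$\eta_2=X_2-gF,\qquad\eta_1=X_1-gF-\alpha(X_2-\overline Z).$$
By the choice of $\sigma$, both residuals have variance $1+g^2$. The variable $F$ cancels in their difference:
$$\frac{\eta_1-\eta_2}{\sqrt{2(1+g^2)}}=w^\top X,\qquad w=\frac{e_1-(1+\alpha)e_2+\alpha s^{-1/2}1_J}{\sqrt{2(1+g^2)}}.$$
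So $w$ is supported on $S$, and $w^\top\Sigma w=1$.

**3. The target SCM.** Let $P$ be the permutation matrix that swaps coordinates $1$ and $2$. Let $R=\mathbf I-2\Sigma ww^\top$, so that $R^2=\mathbf I$ and $R\Sigma R^\top=\Sigma$. Take $M=RP$ in (9). It differs from the identity only in the $r$ columns of $S$. The target covariance is $\Gamma=P\Sigma P$, which does not depend on $J$.

It remains to check that the target graph is acyclic. We have
$$(\mathbf I-B^{(1)})RX=\eta-2\operatorname{Cov}(\eta,w^\top X)\,w^\top X.$$
On $V$, the right side is $\eta$ with $\eta_1$ and $\eta_2$ exchanged. Therefore the rows of $B^{(0)}$ in $V$ equal those of $PB^{(1)}P$. The columns of $B^{(0)}$ outside $V$ equal those of $B^{(1)}$. It follows that $B^{(0)}$ respects the order
$$A,\quad X_1,\quad J,\quad X_2,\quad\text{the rest},$$
so the instance lies in $\mathfrak P_{\rm dag}$.

**4. Separation and KL divergence.** By (1), $\beta_J^\star=P(\beta-2ww^\top\gamma)$. Thus, for $J\ne J'$,
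$$\|\beta_J^\star-\beta_{J'}^\star\|^2=\frac{\sigma^2\alpha^2}{(1+g^2)^2}\cdot\frac{|J\triangle J'|}{s}\asymp g^4.$$
The source law and the target covariate law are common to all instances. So is the residual variance of the label, which is at least $1$. The KL divergences are therefore at most $Cng^4\le Cc_0s\log p$. The testing bound gives risk at least $cg^4$, and $s\log p\asymp r\log(ed/r)$. ∎
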